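# Multi-Step Q-Learning at the Speed of Policy Evaluation: Optimal Rates without a Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step $Q$-learning replaces the one-step target by the return of a greedy rollout. For a frozen policy, longer rollouts give a smaller contraction factor. For the greedy policy, the mean operator is discontinuous, and the known global guarantees do not improve with the rollout length. We prove that, with geometric rollout lengths ($\lambda$-returns) and small stepsizes, control converges as fast as policy evaluation. The bound is non-asymptotic, holds for discounted and average rewards, needs no action gap, and depends only logarithmically on the number of state-action pairs. We also show that this property fails for every fixed rollout length $J\ge3$ with $\gamma^J\le 1/2$, however small the stepsize. As applications, we determine the exact convergence exponent of synchronous $Q(\lambda)$ under harmonic stepsizes, and obtain parameter-free $\tilde O(1/\sqrt T)$ rates for every unichain Markov decision process.

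## 1 Introduction

Multi-step returns are widely used in Reinforcement Learning (RL) because they carry reward information across many transitions in one update (Watkins 1989). In control, they lead to iterations of the form
$$Q_{t+1}=Q_t+\alpha_t\big[H^{\pi_t}(Q_t)+\text{noise}-Q_t\big],\qquad H^\pi:=\mathbb E\,(\mathcal T^\pi)^L. \tag{1}$$
Here $\pi_t$ is greedy for $Q_t$, $\mathcal T^\pi$ is the Bellman operator of $\pi$, and $L$ is the rollout horizon. A constant $L=J$ gives $J$-step $Q$-learning. A geometric $L$ gives synchronous $Q(\lambda)$, also called optimistic TD($\lambda$).

If the policy is frozen, $H^\pi$ is an affine contraction. We call its factor $\beta$ the *evaluation factor*. Under discounting, $\beta=\mathbb E\gamma^L$, which can be far below $\gamma$. This matters for tuning: with $\beta\le1/2$, the plain stepsize $1/t$ already gives the rate $\tilde O(1/\sqrt t)$.

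Zhang, Zhang, and Maguluri (2021) used $J$-step rollouts for average-reward control. Their algorithm is the main average-reward application of the parameter-free theory of Naskar, Thoppe, and Gupta (2025). Both analyses take the greedy operator to be a span contraction. However, that operator jumps when the greedy policy changes, even in a two-state Markov Decision Process (MDP) with positive transitions (Example 2.1).

Much less is known without a contraction. Tsitsiklis (2002) proved almost sure convergence of discounted optimistic TD($\lambda$), and Oliviers and Vinnicombe (2026) relaxed his sampling conditions for $\lambda=1$. For the noise-free operator, the global factor is $\gamma$ for every $\lambda$ (Scherrer 2013; Munos et al. 2016). The factor $\beta$ appears only after an optimal policy has been found (Bertsekas and Ioffe 1996). A better global factor is available if each iteration *solves* an auxiliary MDP (Efroni et al. 2018; Chen et al. 2026b). Table 1 compares these results.

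| Reference | Discounting | Work per iteration | Global factor |
|---|---|---|---|
| Tsitsiklis (2002) | Exp | greedy rollouts | no rate |
| Scherrer (2013); Munos et al. (2016) | Exp | expected $\lambda$-return | $\gamma$ |
| Zhang et al. (2021); Naskar et al. (2025) | Avg | greedy rollouts | assumed |
| Efroni et al. (2018) | Exp | solve an MDP | $\beta$ |
| Chen et al. (2026b) | Avg | solve an MDP | a constant |
| **This work** | Exp and Avg | greedy rollouts | $\beta+\mu$, any $\mu>0$ |

*Table 1: Guarantees for multi-step control. Exp is exponential discounting and Avg is average reward. A factor $b$ means decay by $1-\alpha(1-b)$ per iteration at stepsize $\alpha$.*

Our **main contributions** are the following.

1. **Geometric horizons inherit the evaluation factor** (Theorem 3.1). This holds globally, under noise and bias, and with arbitrary ties.

2. **Fixed horizons $J\ge3$ do not, whereas $J=2$ does** (Theorem 3.4). Thus $\lambda$-returns and $J$-step returns with the same evaluation factor can have different worst-case speeds in control.

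3. **Optimal rates follow without tuning or averaging** (Theorems 3.6 and 3.8).

The proof compares the iterate with a moving average of its own past. This average appears only in the analysis.

## 2 Problem Setup and Our Goal

Consider a finite MDP with state set $\mathcal S$, $d$ state-action pairs, mean rewards $r\in\mathbb R^d$, and a nonnegative transition matrix $P\in\mathbb R^{d\times|\mathcal S|}$. We write $\|\cdot\|$ for the sup-norm and treat two settings together.

- **Exp.** The discount is absorbed into $P$, whose rows sum to at most $\gamma\in(0,1)$. Set $\upsilon(x)=\|x\|$ and $E=\{0\}$.
- **Avg.** The rows of $P$ sum to $\gamma:=1$, and every policy has a single recurrent class. Set $E=\mathbb R\mathbf 1$ and $\upsilon(x)=\min_{e\in E}\|x-e\|=\frac12\|x\|_{\rm sp}$.

For matrices, $\upsilon$ denotes the operator semi-norm. Vector inequalities are coordinatewise, and a scalar in them stands for a constant vector.

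For a deterministic policy $\pi$, let $(\Pi^\pi Q)(s)=Q(s,\pi(s))$, $P^\pi=P\Pi^\pi$, and $\mathcal T^\pi Q=r+P^\pi Q$. The Bellman residual is
$$R(Q):=r+PV_Q-Q,\qquad V_Q(s):=\max_aQ(s,a).$$
For every $r$, the equation $R(Q^*)\in E$ has a solution, unique modulo $E$ (Puterman 1994; Schweitzer and Federgruen 1978).

Given the law of $L\ge 1$, define
$$G^\pi:=\sum_{k\ge0}\mathbb P(L>k)(P^\pi)^k,\qquad B^\pi:=\mathbb E(P^\pi)^L=I-(I-P^\pi)G^\pi .$$
Then $B^\pi$ is the linear part of $H^\pi$. If $\pi$ is greedy for $Q$, then $H^\pi(Q)=Q+G^\pi R(Q)$.

At time $t$, a server selects any policy $\pi_t$ that is greedy for $Q_t$. Each of $N$ agents returns an estimate $h_t^i$ of $H^{\pi_t}(Q_t)$, and the server sets
$$Q_{t+1}=Q_t+\alpha_t\Big[\frac1N\sum_{i=1}^Nh^i_t-Q_t\Big]. \tag{2}$$

**Example 2.1 (No Contraction).** Take two states, $0$ and $1$, each of which is retained with probability $3/4$ under every action. State $1$ has two actions, with rewards $0$ and $1$. When their $Q$-values cross, the greedy target at state $s$ jumps by
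$$\sum_{k\ge1}\mathbb P(L>k)\gamma^k\,\mathbb P(s_k=1\mid s_0=s).$$
The jumps at the two states differ by $\sum_{k\ge1}\mathbb P(L>k)(\gamma/2)^k$. Hence, unless $L\equiv1$, the greedy operator is discontinuous in $\upsilon$.

Our goal is to determine whether (2) nevertheless converges like a contraction with factor $\max_\pi\upsilon(B^\pi)$, uniformly over MDPs.

## 3 Main Results and RL Applications

Section 3.1 answers this question for geometric and for fixed horizons. Section 3.2 derives rates for $Q(\lambda)$.

### 3.1 When Control Inherits the Evaluation Factor

Let $\mathcal F_t$ be the history up to and including the choice of $\pi_t$, and let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

**$\mathcal A_1$ (Geometric horizon).** We have $\mathbb P(L>k)=\lambda^k$, where $\lambda\in[0,1]$ and $\Lambda:=1/(1-\gamma\lambda)<\infty$. Also, $\upsilon(B^\pi)\le\beta<1$ for every $\pi$.

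**$\mathcal A_2$ (Noise and bias).** Given $\mathcal F_t$, the vectors $h^i_t$ are independent across agents. Every coordinate $\xi$ of $h^i_t-\mathbb E_th^i_t$ satisfies $\mathbb E_te^{|\xi|/\sigma}\le2$. Moreover, $\upsilon\big(\frac1N\sum_i\mathbb E_th_t^i-H^{\pi_t}(Q_t)\big)\le\zeta$.

**$\mathcal A_3$ (Eventually small stepsizes).** For some $\mu\in(0,1-\beta)$ and $t_0\geq 0$, the deterministic stepsizes satisfy $0<\alpha_t\le\tau:=\mu/(16\Lambda)$ for all $t\ge t_0$.

The condition on $B^\pi$ is automatic. In Exp, one can take $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$. In Avg with $\lambda\in(0,1)$, the stochastic matrix $B^\pi$ has a positive column, so $\upsilon(B^\pi)<1$.

**Theorem 3.1 (Geometric Horizons).** *Assume $\mathcal A_1$–$\mathcal A_3$. Let $T>t_0$, $\delta\in(0,1)$, $\ell=\ln(11dT/\delta)$, and*
$$\Gamma_{k:t}:=\prod_{j=k}^{t-1}\big[1-(1-\beta-\mu)\alpha_j\big].$$
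*With probability at least $1-\delta$,*
$$\upsilon(Q_T-Q^*)\le\frac{\Lambda}{1-\beta}\left[\frac{2\,\upsilon(R(Q_{t_0}))}{\tau}\,\Gamma_{t_0:T}+\frac{2\sigma\ell}{\tau^{3/2}\sqrt N}\max_{t_0\le k\le T}\sqrt{\alpha_k}\,\Gamma_{k:T}+\frac\zeta\tau\right].$$
*If $\mathcal A_2$ holds at time $t$ only on an event $\Omega_t\in\mathcal F_t$, then the bound holds on $\bigcap_{t_0\le t<T}\Omega_t$, outside an event of probability $\delta$.*

**Remark 3.2 (Reading the Bound).** The three terms have the form one would get for a contraction with factor $\beta+\mu$. The noise term has a linear speedup in $N$. Heterogeneity among the agents can be included in $\zeta$. A stepsize sequence that tends to zero satisfies $\mathcal A_3$ for every $\mu$, so the algorithm need not know $\mu$ or $\beta$.

**Remark 3.3 (Small Stepsizes Are Necessary).** Consider a long discounted chain with reward $1$ at its end and a zero-reward exit at every state. Start from $Q_0=0$ and break ties toward the exit. Whatever $L$ and $\alpha_t$ are, the reward becomes visible at only one new state per iteration. The error at time $T$ is therefore at least $\gamma^T$, so $\mathcal A_3$ cannot be dropped.

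**Theorem 3.4 (Fixed Horizons).** *Consider the Exp setting with $L\equiv J$, no noise, and a constant stepsize $\alpha\in(0,1)$.*

*(a) Let $J\ge3$ and $\gamma^J\le1/2$. There is $b\in(\gamma^J,1)$, depending only on $J$ and $\gamma$, with the following property. For every $\alpha$ and $T$, there are an MDP and $Q_0\ne Q^*$ such that, with ties broken by a fixed ordering of the actions,*
$$\|Q_T-Q^*\|\ge\frac{1-\gamma}{2}\,[1-\alpha(1-b)]^T\,\|Q_0-Q^*\|.$$

*(b) Let $J=2$, $\mu\in(0,1-\gamma^2)$, and $\alpha\le\mu/16$. For every MDP,*
$$\|Q_T-Q^*\|\le\frac{32}{\mu(1-\gamma)}\,[1-\alpha(1-\gamma^2-\mu)]^T\,\|Q_0-Q^*\|.$$

**Remark 3.5 (Separation).** In (a), compare with the $\lambda$ whose evaluation factor equals $\gamma^J$. For small $\alpha$, the ratio of the two worst-case errors grows exponentially in $T$, in favor of the geometric horizon. We do not determine the best value of $b$.

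### 3.2 Reinforcement Learning Applications

Suppose all agents simulate the same MDP, rewards lie in $[0,1]$, and $Q_0=0$. In each round, agent $i$ draws a geometric $L$ with $\lambda<1$. It follows $\pi_t$ from every pair $(s,a)$ and returns
$$h^i_t(s,a)=\sum_{k<L}\gamma^kr_k+\gamma^LV_{Q_t}(s_L). \tag{3}$$
Below, $\tilde O$ hides powers of $\ln(dNT/\delta)$.

**Discounted $Q(\lambda)$.** Theorem 3.1 gives the exact exponent for harmonic stepsizes.

**Theorem 3.6.** *Let $\alpha_t=c/(t+c)$ with $c\ge1$. Then*
$$\big(\mathbb E\|Q_T-Q^*\|^2\big)^{1/2}=\tilde O\Big(\frac1{\sqrt{NT}}+T^{-c(1-\gamma)/(1-\gamma\lambda)}\Big),$$
*with constants depending only on $c,\gamma,\lambda$. A one-state, one-action MDP matches this bound up to the logarithms.*

**Remark 3.7 (Plain Averages).** For $c=1$, $Q_T$ is the arithmetic mean of the past targets. One-step $Q$-learning is then known to be very slow when $\gamma$ is near $1$ (Szepesvári 1997). Theorem 3.6 shows that the optimal exponent $1/2$ is attained exactly when $\lambda\ge2-1/\gamma$.

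**Average-Reward $Q(\lambda)$.** Following Chen et al. (2026b), the averaging time of $\pi$ is the least $m$ for which every row of $\frac1m\sum_{k<m}(\Pi^\pi P)^k$ is within total variation $1/4$ of the stationary law. Let $t_{\rm avg}$ be its maximum over deterministic policies. It is finite even for periodic chains.

**Theorem 3.8.** *For every unichain MDP, each of the following holds with probability at least $1-\delta$.*

*(a) For any $\lambda\in(0,1)$ and the parameter-free stepsize $\alpha_t=\ln(t+3)/(t+3)$,*
$$\|Q_T-Q^*\|_{\rm sp}=\tilde O\big(1/\sqrt{NT}+1/T\big),$$
*with constants depending only on $\lambda$ and $\beta$.*

*(b) If $\Lambda\ge8t_{\rm avg}$, $\alpha_t=1/(t+1)$, and $T>129\Lambda$, then, with absolute constants,*
$$\|Q_T-Q^*\|_{\rm sp}=\tilde O\Big(\frac{\Lambda^{7/2}}{\sqrt{NT}}+\frac{\Lambda^{4}}{T^{5/8}}\Big).$$

**Remark 3.9 (Comparison).** Recent $\tilde O(1/\sqrt T)$ bounds for one-step average-reward $Q$-learning have constants that are exponential in a hitting time (Chen et al. 2026a) or depend on a policy gap (Kar et al. 2026). Part (b) has neither feature. The nested-loop methods of Chen et al. (2026b) have a better power of $t_{\rm avg}$, and we do not claim minimax optimality in that parameter.

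## 4 Proof Outline

This section explains the arguments. Complete proofs are in the Appendix.

### 4.1 Proof (Sketch) of Theorem 3.1

Write $R_t=R(Q_t)$, $V_t=V_{Q_t}$, $\Pi_t=\Pi^{\pi_t}$, $B_t=B^{\pi_t}$, $D_t=G^{\pi_t}R_t$, and $y_t=\Pi_tD_t$. Then (2) has the form
$$Q_{t+1}=Q_t+\alpha_t(D_t+w_t). \tag{4}$$
In Avg, we subtract the optimal average reward from $r$, so that $R(Q^*)=0$. We also discard the constant part of the bias. These changes shift the iterates by multiples of $\mathbf 1$ and preserve the greedy policies. The bias in $w_t$ then has sup-norm at most $\zeta$.

**Step 1 (Residual Recursion).** Although the greedy operator jumps, $R$ is continuous. Define the *switching gain*
$$\kappa_t:=(V_{t+1}-\Pi_tQ_{t+1})/\alpha_t\ge0.$$
Since $V_t=\Pi_tQ_t$, we have $V_{t+1}-V_t=\alpha_t(y_t+\Pi_tw_t+\kappa_t)$. Using $(P^{\pi_t}-I)D_t=(B_t-I)R_t$, we get
$$R_{t+1}=(1-\alpha_t)R_t+\alpha_t\big[B_tR_t+(P\Pi_t-I)w_t+P\kappa_t\big]. \tag{5}$$
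Tsitsiklis (2002) used the sign of the last term to bound the residual on one side. To recover $\beta$, we must show that this term is small on average.

**Step 2 (Comparison with a Moving Average).** Let $X_t$ and $U_t$ be the excesses of $Q_t$ and $V_t$ over their moving averages with memory $\tau$. Greediness gives $U_t\le\Pi_tX_t$. The geometric law is memoryless, so
$$D_t=R_t+\lambda Py_t. \tag{6}$$
Together, these facts give $U_t\le\tau y_t$ up to a second-order error. This is a quantitative, noise-tolerant form of the monotone policy improvement that Oliviers and Vinnicombe (2026) found for $\lambda=1$.

**Step 3 (Bounding the Switching Gains).** By Step 2, $\alpha_t\kappa_t$ is at most $U_{t+1}-U_t$ plus small terms. The gains therefore telescope to a fraction $O(\tau\Lambda)$ of the residual. A related telescoping is used for natural policy gradient by Agarwal et al. (2021).

**Step 4 (Closing the Recursion).** Substituting into (5) raises $\beta$ by only $O(\tau\Lambda)$.

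The outcome is a deterministic statement. Put $\eta_t=\alpha_t/\tau$ and $\theta=1-\beta-\mu$. Starting from zero at $t_0$, define
$$W_{t+1}=(1-\eta_t)W_t+\alpha_tw_t,\qquad W'_{t+1}=(1-\eta_t)W'_t+\alpha_t\Pi_tw_t.$$

**Proposition 4.1.** *Assume $\mathcal A_1$ and $\mathcal A_3$, and let $(w_t)$ in (4) be arbitrary. Suppose $e_t\ge0$ satisfies $e_{t+1}\ge(1-\theta\alpha_t)e_t$. If $\|R_{t_0}\|\le\tau e_{t_0}$ and $\|W_t\|,\|W'_t\|\le\tau^2e_t$ for $t_0\le t\le T$, then $\upsilon(R_t)\le e_t$ for all these $t$.*

Theorem 3.1 then follows from concentration and the next lemma.

**Lemma 4.2.** *Under $\mathcal A_1$, every $Q$ satisfies $\upsilon(Q-Q^*)\le\frac{\Lambda}{1-\beta}\,\upsilon(R(Q))$.*

### 4.2 Proof (Sketch) of Theorem 3.4(a)

For a fixed horizon, (6) fails. Two actions can collect nearly the same residual over $J$ steps but different amounts over $J-1$ steps. Switching between them can therefore lower the increment of a preceding action.

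We build a hub state at which this happens to each action exactly when it is selected. The hub then has a switching gain in every iteration. These gains sustain the residuals in a supply of cycles, and the cycles trigger the later switches.

## 5 Conclusions and Future Directions

Greedy multi-step operators are not contractions. With a geometric horizon and small stepsizes, their iterates still converge at the evaluation factor, and optimal rates follow. With a fixed horizon of three or more, this can fail.

Three questions remain open here: the exact worst-case factor for fixed horizons, the best power of $\Lambda$ in Theorem 3.1, and the extension to online eligibility traces along one trajectory.

## Appendix A: Proof of Theorem 3.1

Shift time so that $t_0=0$. We repeatedly use the following comparison, coordinatewise for vectors.

**Lemma A.1.** *Let $\vartheta,s,e_k\ge0$, $\alpha_k\le h$, $\vartheta h<1$, and $C=sh/(1-\vartheta h)$. Suppose that $z_0\le Ce_0$ and, for $k<t$,*
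$$e_{k+1}\ge(1-\vartheta\alpha_k)e_k,\qquad z_{k+1}\le(1-\alpha_k/h)z_k+\alpha_kse_k.$$
*Then $z_k\le Ce_k$ for $k\le t$.*

*Proof.* Use induction and the identity $(1-\alpha_k/h)C+\alpha_ks=C(1-\vartheta\alpha_k)$. ∎

### Proof of Proposition 4.1

In Avg, $R(Q)$ is nonpositive where $Q-Q^*$ is largest and nonnegative where it is smallest. Also, $B_k\mathbf 1=\mathbf 1$. Hence, in both settings,
$$\|R_k\|\le2\upsilon(R_k),\qquad\|(I-B_k)R_k\|\le2\upsilon(R_k),\qquad\|y_k\|\le2\Lambda\upsilon(R_k). \tag{7}$$

Suppose the claim first fails at time $t$. Thus $\upsilon(R_k)\le e_k$ for $k<t$, and $\rho:=\upsilon(R_t)>e_t$. Let $m:=1-\theta=\beta+\mu<1$.

**The moving averages.** Set $\bar Q_0=Q_0$ and $\bar Q_{k+1}=(1-\eta_k)\bar Q_k+\eta_kQ_k$. Define $\bar V_k$ from $(V_k)$ in the same way. Let $X_k=Q_k-\bar Q_k$ and $U_k=V_k-\bar V_k$.

The two averages use the same convex weights. Moreover, $V_j\ge\Pi_kQ_j$ for every $j$, with equality at $j=k$. Therefore
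$$U_k\le\Pi_kX_k. \tag{8}$$

Remove the noise by setting
$$X'_k=X_k-W_k,\qquad U'_k=U_k-W'_k,\qquad R'_k=R_k-M_k,$$
where $M_k:=PW'_k-W_k$ satisfies $\|M_k\|\le2\tau^2e_k$. From (4), (5), and the recursion for $V_k$,
$$\begin{aligned}
X'_{k+1}&=(1-\eta_k)X'_k+\alpha_kD_k,\\
U'_{k+1}&=(1-\eta_k)U'_k+\alpha_k(y_k+\kappa_k),\\
R'_{k+1}&=(1-\eta_k)R'_k+\alpha_k\big[R_k/\tau+(B_k-I)R_k+P\kappa_k\big].
\end{aligned}$$

Let $F_k:=X'_k-\lambda PU'_k-\tau R'_k$. By (6), the leading terms cancel:
$$F_{k+1}=(1-\eta_k)F_k+\alpha_k\big[\tau(I-B_k)R_k-(\lambda+\tau)P\kappa_k\big].$$
Since $\kappa_k\ge0$, the bracket is at most $2\tau e_k$ for $k<t$. Also, $F_0=-\tau R_0\le\tau^2e_0$. Lemma A.1 with $h=\tau$ gives $F_k\le3\tau^2e_k$ for $k\le t$.

Now (8) yields
$$U'_k\le\Pi_kX'_k+2\tau^2e_k\le\lambda\Pi_kPU'_k+\tau\Pi_kR_k+6\tau^2e_k.$$
The matrix $(I-\lambda\Pi_kP)^{-1}$ is nonnegative, with row sums at most $\Lambda$. By (6), it maps $\Pi_kR_k$ to $y_k$. Hence
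$$U'_k\le\tau y_k+6\Lambda\tau^2e_k,\qquad k\le t. \tag{9}$$

**The switching gains.** Let $K_0=0$ and $K_{k+1}=(1-\alpha_k)K_k+\alpha_k\kappa_k$. Then
$$K_{k+1}-U'_{k+1}=(1-\alpha_k)(K_k-U'_k)+\alpha_k\big[(1/\tau-1)U'_k-y_k\big].$$
By (9) and (7), for $k<t$ the bracket is at most $-\tau y_k+6\Lambda\tau e_k\le8\Lambda\tau e_k$. Lemma A.1 with $h=1$ gives $K_t-U'_t\le8\Lambda\tau e_t/m$.

At time $t$, (9) and (7) give $U'_t\le3\Lambda\tau\rho$. Consequently,
$$0\le K_t\le11\Lambda\tau\rho/m. \tag{10}$$

**The residual.** Let $Z_k:=R_k-M_k-PK_k$. By (5),
$$Z_{k+1}=(1-\alpha_k)Z_k+\alpha_k\big[B_kR_k+(1/\tau-1)M_k\big].$$
For $k<t$, the bracket has semi-norm at most $(\beta+2\tau)e_k$. Also, $\upsilon(Z_0)\le\tau e_0$. Lemma A.1 gives $\upsilon(Z_t)\le(\beta+2\tau)e_t/m$. Combining this with (10),
$$\rho\le\upsilon(Z_t)+\|M_t\|+\|K_t\|\le\frac{\beta+14\Lambda\tau}{\beta+\mu}\,\rho<\rho,$$
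a contradiction. ∎

### Proof of Lemma 4.2

Work modulo $E$. For $z\in[0,1]$, let $Q_z$ solve the Bellman equation with reward $r-zR(Q)$. By uniqueness, this path runs from $Q^*$ to $Q$.

For a policy $\pi$, the identity $G^\pi(I-P^\pi)=I-B^\pi$ shows that $I-P^\pi$ is invertible modulo $E$. Its inverse has semi-norm at most $\Lambda/(1-\beta)$. Thus
$$Q^\pi_z:=(I-P^\pi)^{-1}(r-zR(Q))$$
is affine in $z$, with slope at most $\Lambda\upsilon(R(Q))/(1-\beta)$ in $\upsilon$.

The set of $z$ for which $\pi$ is greedy for $Q^\pi_z$ is a closed interval, possibly empty, and $Q_z=Q^\pi_z$ on it. These finitely many intervals cover $[0,1]$. Summing along the path proves the bound. ∎

### Proof of Theorem 3.1

Write $W_t=\sum_{k<t}c_{k,t}w_k$, where $c_{k,t}=\alpha_k\prod_{k<j<t}(1-\eta_j)$. These weights sum to at most $\tau$. The bias therefore contributes at most $\tau\zeta$ to $\|W_t\|$ and to $\|W'_t\|$.

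Let $v_t=\sum_{k<t}c_{k,t}^2$ and $u_t=\max_{k\le t}\sqrt{\alpha_k}\,\Gamma_{k:t}$. Then
$$u_{t+1}\ge(1-\theta\alpha_t)u_t,\qquad v_{t+1}\le(1-\eta_t)v_t+\alpha_tu_t^2.$$
Lemma A.1, applied to $(u_t^2)$ with $\vartheta=2\theta$, gives $v_t\le2\tau u_t^2$.

If $\mathbb E\xi=0$ and $\mathbb Ee^{|\xi|/\sigma}\le2$, expanding the exponential gives $\mathbb Ee^{x\xi}\le e^{x^2\sigma^2}$ for $|x|\le1/\sigma$. Let $S$ be the martingale part of one coordinate of $W_t$ or $W'_t$. Since $\pi_k$ is $\mathcal F_k$-measurable, successive conditioning gives, in both cases,
$$\mathbb E\exp\Big(\pm\frac{\sqrt N\,S}{\sigma\sqrt{v_t}}\Big)\le e.$$
So $|S|\le\sigma\ell\sqrt{v_t/N}$ outside an event of probability $2e^{1-\ell}$. A union bound over at most $2dT$ choices costs at most $\delta$.

On the remaining event, Proposition 4.1 applies with
$$e_t=\frac{2\upsilon(R_0)}\tau\Gamma_{0:t}+\frac{2\sigma\ell}{\tau^{3/2}\sqrt N}u_t+\frac\zeta\tau.$$
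Lemma 4.2 gives the stated bound. For the last assertion, apply the concentration argument to $w_t\mathbf 1_{\Omega_t}$. ∎

## Appendix B: Proof of Theorem 3.4

We use the standard bounds $\|R(Q)\|/2\le\|Q-Q^*\|\le\|R(Q)\|/(1-\gamma)$.

### B.1 Horizons $J\ge3$

We prescribe the residuals and policies first, and choose the rewards afterwards.

**Lemma B.1.** *Fix $P$, policies $\pi_t$, and vectors $R_t$ and $\kappa_t$ satisfying*
$$R_{t+1}=(1-\alpha)R_t+\alpha\big[(P^{\pi_t})^JR_t+P\kappa_t\big],\qquad t<T. \tag{11}$$
*Put $D_t=G^{\pi_t}R_t$ and $v_t=\Pi_tD_t+\kappa_t$. Define the lead of an action by*
$$\Phi_t(s,a)=\alpha\sum_{k<t}[D_k(s,a)-v_k(s)].$$
*Suppose that, whenever $\pi_t(s)=a$, the time $t$ maximizes this lead over $\{0,\dots,T\}$. Then some $r$ and $Q_0$ produce a run of $J$-step $Q$-learning with these policies and residuals. In this run, an action is greedy exactly when its lead is maximal.*

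*Proof.* Set $Q_0=-\max_t\Phi_t$, $V_0=0$, $Q_{t+1}=Q_t+\alpha D_t$, and $V_{t+1}=V_t+\alpha v_t$. Then
$$Q_t(s,a)-V_t(s)=\Phi_t(s,a)-\max_k\Phi_k(s,a).$$
Hence $V_t=V_{Q_t}$ and $\pi_t$ is greedy. Choose $r=R_0+Q_0$. Equation (11) says that $R_{t+1}-R_t=\alpha(Pv_t-D_t)$, so $R(Q_t)=R_t$ by induction. ∎

**Parameters.** Since $\gamma^J(1+\gamma)<1$, we can fix $\omega$ with
$$\gamma^{J-2}<\omega<\min\Big\{1,\frac1{\gamma^2(1+\gamma)}\Big\}. \tag{12}$$
For $\phi<1$ close to $1$ and an integer $n\geq1$, define
$$b=\gamma^J/\phi,\qquad q=1-\alpha(1-b),\qquad\eta=\alpha b/q,\qquad\chi=1-\eta(1-\phi),$$
and let $X=\chi^n$ and $Y=(1-\eta)^n$. Note that $\eta\in(0,1)$ and $q\chi=1-\alpha(1-\gamma^J)$.

We introduce three unknowns $\iota,p,\nu$. Set $\rho_1=\iota$, $\rho_{J-1}=1$, and $\rho_j=0$ for $1<j<J-1$. Also set
$$g=\nu\rho_{J-2},\qquad\rho_0=\phi g,\qquad z_i=p\iota\chi^i+(\phi\omega-p\iota)(1-\eta)^i.$$
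For a small $\varepsilon>0$, we require
$$\iota=\phi z_n, \tag{13}$$
$$1=\phi\big(pX+\gamma^{1-J}\hat\kappa\big),\quad\text{where }\hat\kappa:=\gamma^J(pX-g/\phi)+\gamma\varepsilon, \tag{14}$$
$$A:=\nu\Big(1+\phi^{-1}\sum_{j=0}^{J-2}\gamma^{j+1}\rho_j\Big)=z_n+pX\gamma^{J-2}(1+\gamma)+\varepsilon. \tag{15}$$

These equations involve $\alpha$ and $n$ only through $X$ and $Y$. At the base point $(\phi,X,Y,\varepsilon)=(1,1,0,0)$, they have the solution
$$\iota=0,\qquad p=\frac1{1+\gamma},\qquad\nu=\gamma^{J-2}.$$
There, the Jacobian in $(\iota,p,\nu)$ is triangular. Up to sign, its diagonal is $(1-p,\ 1+\gamma,\ 1)$. The implicit function theorem gives a continuous solution near the base point.

In a small enough neighborhood, $p/\phi$ and $\nu$ lie in $(0,1)$, $\phi\omega>p\iota$, and $\phi pX>g$. Moreover, (13) gives $\iota\ge0$.

We can enter any such neighborhood uniformly in $\alpha$. Take $n=\lceil C/\eta\rceil$, so that $Y\le e^{-C}$ and $X\ge1-(C+1)(1-\phi)$. Choose $C$ large and then $\phi$ close to $1$. This fixes $b\in(\gamma^J,1)$ independently of $\alpha$ and $T$. We choose $\varepsilon$ last.

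**The MDP.** There are a hub $\mathsf u$, a line $\mathsf x_1,\dots,\mathsf x_{J-1}$ with $\mathsf x_J:=\mathsf u$, and $T+1$ copies of a gadget. Each copy has states $\mathsf c,\mathsf e,\mathsf d_0,\dots,\mathsf d_{J-1}$, with the indices of $\mathsf d$ taken modulo $J$. At time $t$, copy $k\in\{0,\dots,T\}$ has *age* $i=n+t-k$. Write $i_+=\max\{i,0\}$.

Each action has one successor, and its entry in $P$ is $\gamma$ times its weight. The missing mass can be sent to an absorbing state of value zero.

| State | Action | Successor | Weight | $q^{-t}R_t$ |
|---|---|---|---|---|
| $\mathsf x_j$ | (only one) | $\mathsf x_{j+1}$ | $1$ | $\rho_j$ |
| $\mathsf u$ | gate, one per copy | that copy's $\mathsf c$ | $1$ | $g$, up to age $n$ |
| $\mathsf c$ | back | $\mathsf u$ | $\nu$ | $\nu$ |
| $\mathsf c$ | enter | $\mathsf e$ | $1$ | $z_{i_+}$ |
| $\mathsf e$ | feed | $\mathsf x_1$ | $\omega$ | $\omega\rho_0$ |
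| $\mathsf e$ | next | $\mathsf d_3$ | $1$ | $p\rho_2\chi^{i_+}$ |
| $\mathsf d_0,\mathsf d_1$ | feed | $\mathsf x_1$ | $p/\phi$ | $p\rho_0/\phi$ |
| $\mathsf d_0$ | next | $\mathsf d_1$ | $1$ | $p\chi^{i_+}$ |
| $\mathsf d_j$, $j\ge1$ | next | $\mathsf d_{j+1}$ | $1$ | $p\rho_j\chi^{i_+}$ |

After age $n$, a gate's residual is defined by (11). The policies are as follows.

- The hub selects the copy of age $n$.
- State $\mathsf c$ plays *enter* at age $n$ and *back* at all other ages.
- States $\mathsf e,\mathsf d_0,\mathsf d_1$ play *feed* at negative ages and *next* from age $0$ on.

Finally, $\kappa_t(\mathsf u)=q^t\hat\kappa$, and $\kappa_t(\mathsf c)=q^t\varepsilon$ in the copy of age $n$. All other entries of $\kappa_t$ vanish.

**Verifying (11).** Put $\hat R_t=q^{-t}R_t$ and $m_j=\gamma^{-j}(P^{\pi_t})^j\hat R_t$. Thus $m_j$ is the table entry found $j$ steps along the rollout, multiplied by the weights passed. Equation (11) becomes
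$$\hat R_{t+1}=(1-\eta)\hat R_t+\eta\phi\big[m_J+\gamma^{-J}q^{-t}P\kappa_t\big]. \tag{16}$$

By (13), the selected gate has
$$(m_0,\dots,m_J)=(\rho_0/\phi,\dots,\rho_{J-2}/\phi,\ pX,\ pX).$$
This verifies (16) for every *feed* and for $\mathsf x_1,\dots,\mathsf x_{J-2}$. Together with (14), it verifies (16) for $\mathsf x_{J-1}$ and *back*.

An unselected gate has $m_J=\nu\rho_{J-2}/\phi=g/\phi$, so its entry stays at $g$ up to age $n$. Since $\phi pX>g$, its entry is strictly above $g$ at all later ages.

At negative ages, the $J$-step rollout from *next* at $\mathsf d_j$, $j\ge1$, ends at $\mathsf x_j$. The rollouts from *next* at $\mathsf d_0$ and from *enter* end at $\mathsf x_{J-1}$. In each case, $\phi m_J$ equals the table entry.

At nonnegative ages, the $\mathsf d_j$ form a closed $J$-cycle, so (16) multiplies their entries by $\chi$. For *enter*, $m_J=p\iota\chi^i$, and $z_i$ solves the resulting recursion. At every age, *next* at $\mathsf e$ behaves like *next* at $\mathsf d_2$. This proves (11).

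**Verifying greediness.** Call $q^{-t}D_t=\sum_{j<J}\gamma^jm_j$ the *flux* of an action. All table entries are nonnegative. States with a single action have lead zero.

*States $\mathsf d_0,\mathsf d_1,\mathsf e$.* The flux $f$ of *feed* is constant in time. At the base point, it equals $p\gamma^{J-1}$, $p\gamma^{J-1}$, and $\omega\gamma^{J-1}$ at the three states. The flux of *next* is at least $f'\chi^{i_+}$, where $f'$ equals $p$, $p\gamma^{J-2}$, and $p\gamma^{J-3}$, respectively.

At the base point, $f<f'$ at all three states, by (12) in the case of $\mathsf e$. Nearby, we therefore have
$$\frac f{1-b}<\frac{f'}{1-\gamma^J}. \tag{17}$$
The lead of *next* increases strictly until age $0$ and is constant afterwards. The lead of *feed* is constant until age $0$. Its change from age $0$ to age $i$ is at most a positive multiple of $\sum_{j<i}q^j(f-f'\chi^j)$.

The summands change sign once, from negative to positive, and the infinite sum is negative by (17). Hence every partial sum is nonpositive.

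*State $\mathsf c$.* The flux of *back* is $A$. At negative ages, the flux of *enter* is at least $\phi\omega$. This exceeds $A$ near the base point, by (12).

At age $i\ge0$, the flux of *enter* is $z_i+p\chi^i\gamma^{J-2}(1+\gamma)$. It decreases strictly in $i$ and equals $A-\varepsilon$ at age $n$, by (15). Its drop from age $n-1$ to age $n$ is at least $p\gamma^{J-2}\chi^{n-1}(1-\chi)$. Since $p$ is bounded away from zero, we can choose $\varepsilon$ smaller than this drop.

Thus $v_t(\mathsf c)=q^tA$ at every age. The lead of *back* is zero, and the lead of *enter* has its unique maximum at age $n$.

*The hub.* The selected gate has flux $g+\gamma(A-\varepsilon)-\gamma^JpX$. Hence $v_t(\mathsf u)=q^t[\gamma A+(1-b)g]$. By (11), every gate satisfies $\alpha D_t=\alpha\gamma q^tA-(R_{t+1}-R_t)$, so its lead is $gq^t-R_t$. This is zero up to age $n$ and negative afterwards.

Lemma B.1 now applies. The prescribed policies arise from the fixed ordering that prefers *next* to *feed*, *enter* to *back*, and older gates to younger ones. Finally, $\|R_0\|=1$, while $R_T$ equals $q^T$ at $\mathsf x_{J-1}$. This proves (a). ∎

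### B.2 Horizon $J=2$

Use $X_k$ and $U_k$ from Appendix A, with $\tau=\mu/16$, $\beta=\gamma^2$, $m=\gamma^2+\mu$, and $e_k=\|R_0\|\Gamma_{0:k}/\tau$. Equations (5) and (8) hold for any horizon. Suppose $t$ is the first time at which $\rho:=\|R_t\|>e_t$.

Let $F_k=X_k-\tau R_k$. Since $D_k=R_k+P\Pi_kR_k$ and $\kappa_k\ge0$, we have, for $k<t$,
$$F_{k+1}\le(1-\eta_k)F_k+\alpha(\gamma+2\tau)e_k.$$
Lemma A.1 and (8) give $U_k\le\tau\Pi_kR_k+\tau(\gamma+4\tau)e_k$ for $k\le t$. Therefore $Z_k=R_k-PU_k$ satisfies, for $k<t$,
$$Z_{k+1}=(1-\alpha)Z_k+\alpha P\big[(1/\tau-1)U_k-\Pi_kR_k\big]\le(1-\alpha)Z_k+\alpha(\gamma^2+5\tau)e_k.$$
Lemma A.1 and $U_t\le3\tau\rho$ give $R_t\le(\gamma^2+8\tau)\rho/m<\rho$.

In the other direction, (5), $\kappa_k\ge0$, and Lemma A.1 give $-R_t\le(\gamma^2+\tau)e_t/m<\rho$. This contradicts $\|R_t\|=\rho$. Hence $\|R_T\|\le e_T$, which proves (b). ∎

## Appendix C: Proofs of Theorems 3.6 and 3.8

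The estimate (3) is unbiased, so $\zeta=0$.

### Proof of Theorem 3.6

All targets and iterates lie in $[0,1/(1-\gamma)]$, so $\mathcal A_2$ holds with $\sigma=2/(1-\gamma)$. Let $p=c(1-\beta)=c(1-\gamma)/(1-\gamma\lambda)$.

It suffices to treat large $T$. Take $\mu=(1-\beta)/\ln T$, $t_0=\lceil c/\tau\rceil=O(\ln T)$, and $\delta=1/(NT)$. Then
$$\Gamma_{k:T}\le\Big(\frac{k+c}{T+c}\Big)^{p-p/\ln T}\le e^{2p}\Big(\frac{k+c}{T+c}\Big)^p.$$
Hence $\Gamma_{t_0:T}=\tilde O(T^{-p})$ and $\max_k\sqrt{\alpha_k}\,\Gamma_{k:T}=O(T^{-1/2}+T^{-p})$. Theorem 3.1 and boundedness give the upper bound.

For the lower bound, take one state, one action, and Bernoulli$(1/2)$ rewards. The error follows a linear recursion with coefficient $1-p/(t+c)>0$, so its mean has order $T^{-p}$. The averaged target has conditional variance at least $1/(4N)$. The last $T/2$ rounds therefore contribute variance of order at least $1/(NT)$. ∎

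### Proof of Theorem 3.8

**Noise.** Let $\ell'=\ln(22dNT/\delta)$, and let $\Omega_t$ be the event that every horizon drawn before time $t$ is at most $2\Lambda\ell'$. Then $\mathbb P(\Omega_T)\ge1-\delta/2$. On $\Omega_t$, (2) and (3) give
$$0\le Q_t\le C_T:=2\Lambda\ell'\sum_{k<T}\alpha_k.$$
On this event, $\upsilon(R_t)\le1+C_T$, and each noise coordinate satisfies $|\xi|\le L+\Lambda+C_T$. Since $\mathbb EL^k\le k!\Lambda^k$, the choice $\sigma=4(\Lambda+C_T)=\tilde O(\Lambda)$ gives $\mathbb E_te^{|\xi|/\sigma}\le\frac43e^{1/4}<2$. We apply Theorem 3.1 with these events and with $\delta/2$.

**Part (a).** Take $\mu=(1-\beta)/2$. Choose $t_0$ so that $\alpha_t\le\tau$ and $\mu\alpha_t\ge1/(t+3)$ for $t\ge t_0$. Then, for $t_0\le k\le T$, we have $\Gamma_{k:T}\le(k+3)/(T+3)$ and $\sqrt{\alpha_k}\,\Gamma_{k:T}\le\sqrt{\alpha_T}$. The claim follows.

**Part (b).** Fix $\pi$, with averaging time $m$. Put $K=\Pi^\pi P$ and $S_n=\sum_{k<n}K^k$, so that $\upsilon(S_m/m)\le1/2$.

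The matrix $S_n-S_nK^j=S_j-S_jK^n$ has semi-norm at most $2j$. Averaging over $j<m$ gives $\upsilon(S_n)\le m+\upsilon(S_n)/2$, and hence $\upsilon(S_n)\le2m$. Since
$$B^\pi=(1-\lambda)^2\sum_{n\ge1}\lambda^{n-1}PS_n\Pi^\pi,$$
we obtain $\upsilon(B^\pi)\le2t_{\rm avg}/\Lambda\le1/4$.

Take $\beta=1/4$, $\mu=1/8$, and $t_0=\lceil128\Lambda\rceil$. Then $1/\tau=128\Lambda$ and $\Gamma_{k:T}\le((k+1)/(T+1))^{5/8}$. The two nonzero terms in the bracket of Theorem 3.1 are $\tilde O(\Lambda^2(\Lambda/T)^{5/8})$ and $\tilde O(\Lambda^{5/2}/\sqrt{NT})$. Multiplying by $\Lambda/(1-\beta)$ completes the proof. ∎
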